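\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar{x}}
\def\h{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE UNIQUENESS CRITERIA FOR THE GENERALIZED FERMAT-TORRICELLI AND SYLVESTER PROBLEMS FOR EUCLIDEAN BALLS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The Fermat-Torricelli problem for three points has exactly one solution. When the points are replaced by balls, a whole segment may be optimal. Nam, Hoang, and An proved that, for three balls with no common point, this happens precisely when the segment joining two of the centers passes through the interior of the third ball at a point outside the first two. In this paper, we prove their theorem by differentiating one identity in one real variable twice. The argument works in every dimension and extends to any number of weighted balls. We also give short proofs of the two theorems of the same authors on the generalized Sylvester problem.

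\medskip
\noindent{\bf Key words.} Fermat-Torricelli problem, smallest enclosing ball problem, distance function, uniqueness of optimal solutions.}

\section{Introduction}

Two of the oldest questions of location theory go back to Fermat and Sylvester. The \emph{Fermat-Torricelli problem} is to minimize the total distance to given points, and the \emph{Sylvester problem} \cite{syl} is to minimize the largest of these distances. For modern treatments and extensions, see, e.g., \cite{fg,jkmr,msw,mn}.

Nam and Hoang \cite{nh} studied both problems with sets in place of points, and Nam, Hoang, and An \cite{nha} examined the case of Euclidean balls. The latter paper contains three theorems; all statement numbers and comparisons below refer to its arXiv version. Theorems 3.1 and 3.2 there concern uniqueness and optimality for the Sylvester problem. Theorem 4.1, which has by far the longest proof and is our main subject, determines when the Fermat-Torricelli problem for three balls has several solutions. Its proof goes through two propositions and four lemmas. Solutions lying in zero, one, and two of the balls are treated separately, using respectively the uniqueness of the classical Fermat-Torricelli point, the strict convexity of an ellipse, and the strict convexity of an intersection of two balls.

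We know of no other proof of this criterion. The uniqueness theorem \cite[Theorem 3.13]{nh} gives a sufficient condition, namely that no line meets all the sets. The recent description of the solution set by Hieu and Cuong \cite[Theorem 4.1]{hc} starts from a solution outside all the sets, whereas for three balls no such solution exists when uniqueness fails.

Our proof starts by shrinking a segment of solutions until it misses the boundary spheres of \emph{all} the balls. On what remains, the objective is a smooth sum of distances to some of the centers, minus a constant. Its second derivative puts these centers on the line, and its first derivative shows that there are two of them, one on each side. This replaces the four lemmas and the case analysis. The underlying fact about points is classical: a sum of distances is strictly convex along a line unless the line contains all the points; see \cite{mn}. Jahn, Kupitz, Martini, and Richter \cite[Section 5]{jkmr} combine it with a parity count to treat finitely many points and one flat, and theirs is the closest argument to ours that we know. Passing to a subsegment also occurs in \cite[Lemma 3.4]{nh} and \cite[Lemma 4.3]{nha}. What we add is the observation that doing so once, for all the spheres together, reduces the whole theorem to the computation for points.

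Section 2 sets up the two problems. Section 3 proves the two theorems on the Sylvester problem. Section 4, which does not depend on Section 3, contains the main proof and its extension to arbitrarily many balls.

\section{Preliminaries}

Throughout the paper, $\R^n$ carries the Euclidean norm, and $\B(c;r)$ is the closed ball with center $c$ and radius $r\geq 0$. We write $[a,b]$ for a closed segment, $\operatorname{int}$ for the interior, and $\operatorname{co}$ for the convex hull. The data are balls $\Omega_i=\B(a_i;r_i)$, $i\in I$, and $\Theta_j=\B(b_j;s_j)$, $j\in J$, where $I$ and $J$ are finite and not both empty. Radii may vanish and centers may coincide.

The largest distance from $x$ to a point of $\Omega_i$ and the smallest distance from $x$ to a point of $\Theta_j$ are
\[
M(x;\Omega_i)=\|x-a_i\|+r_i \quad\text{and}\quad D(x;\Theta_j)=\max\{\|x-b_j\|-s_j,\,0\}.
\]
The \emph{generalized Sylvester problem} is
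\begin{equation}\label{syl}
\text{minimize }\ \mathcal{G}(x):=\max\{M(x;\Omega_i),\,D(x;\Theta_j)\mid i\in I,\ j\in J\},\quad x\in\R^n,
\end{equation}
and the \emph{generalized Fermat-Torricelli problem} is
\begin{equation}\label{ft}
\text{minimize }\ \mathcal{H}(x):=\sum_{i\in I}M(x;\Omega_i)+\sum_{j\in J}D(x;\Theta_j),\quad x\in\R^n.
\end{equation}
Both objectives are continuous and tend to infinity with $\|x\|$, so both problems have solutions. Both objectives are convex, so the segment between two solutions consists of solutions.

Consider a line $x(t)=x_0+tv$ with $\|v\|=1$. If the perpendicular from a point $c$ to this line has foot $x(t_c)$ and length $h_c$, then the Pythagorean theorem gives
\begin{equation}\label{pyth}
\|x(t)-c\|=\sqrt{(t-t_c)^2+h_c^2}.
\end{equation}
In particular, this function of $t$ takes each value at most twice.

\section{A Generalized Sylvester Problem for Euclidean Balls}

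\subsection{Existence and Uniqueness of Optimal Solutions}

We begin with \cite[Theorem 3.1]{nha}; see also \cite[Theorem 3.5]{nh}. The proofs in those papers construct a strictly convex function with the same minimizers. It is enough to avoid finitely many spheres.

\begin{theorem}\label{t1}
Problem \eqref{syl} has a solution. It has more than one if and only if $I=\emptyset$ and $\bigcap_{j\in J}\Theta_j$ has more than one point.
\end{theorem}
\noindent{\bf Proof.} Existence was noted in Section 2. Let $r$ be the optimal value. Every solution $u$ satisfies
\[
r=\max\{0,\ \|u-a_i\|+r_i,\ \|u-b_j\|-s_j\mid i\in I,\ j\in J\}.
\]
Suppose that there are two solutions. On the segment between them, each entry after the initial $0$ equals $r$ at no more than two points, by \eqref{pyth}. Hence at some solution $u$ all these entries are less than $r$. It follows that $r=0$, and then that $I=\emptyset$, since $\|u-a_i\|+r_i$ cannot be negative. Both solutions therefore lie in $\bigcap_{j\in J}\Theta_j$. Conversely, if $I=\emptyset$, then every point of this intersection is a zero of $\mathcal{G}$ and hence a solution. \h

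\subsection{Optimality Conditions}

For completeness, we also prove \cite[Theorem 3.2]{nha}. The proof needs no subdifferential calculus, but it is the usual separation argument for smallest enclosing balls (compare \cite{fg}), and we claim no novelty for it.

Fix $\ox\in\R^n$ and put $r:=\mathcal{G}(\ox)$. Call a function $M(\cdot;\Omega_i)$ or $D(\cdot;\Theta_j)$ \emph{active} if its value at $\ox$ is $r$. Its \emph{contact points} are then the points of $\Omega_i$ farthest from $\ox$, or the points of $\Theta_j$ nearest to $\ox$, respectively. The ball $\B(\ox;r)$ automatically contains every $\Omega_i$ and meets every $\Theta_j$, so we omit these clauses from condition (1) below.

\begin{theorem}\label{t2}
Let $I\neq\emptyset$ and $r_i>0$ for all $i\in I$. Then $\ox$ solves \eqref{syl} if and only if one of the following holds:\\[1ex]
{\rm (1)} $\B(\ox;r)=\Omega_i$ for some $i\in I$.\\
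{\rm (2)} Each active function has exactly one contact point, and $\ox\in\operatorname{co}C$, where $C$ is the set of these points.
\end{theorem}
\noindent{\bf Proof.} Under (1), we have $\mathcal{G}\geq r_i=r$ everywhere, so $\ox$ is a solution. Suppose that (1) fails. Then $\ox\neq a_i$ whenever $M(\cdot;\Omega_i)$ is active. Since $r>0$, also $\ox\notin\Theta_j$ whenever $D(\cdot;\Theta_j)$ is active. Thus each active function is differentiable at $\ox$, and its gradient is the unit vector $e$ pointing from the center of its ball to $\ox$. Its only contact point is $p=a_i-r_ie$ or $p=b_j+s_je$, and in both cases $e=(\ox-p)/r$.

If $\ox\in\operatorname{co}C$, then for each $x$ some $p\in C$ satisfies $\la\ox-p,x-\ox\ra\geq0$. By convexity, the corresponding active function is at least $r$ at $x$, so $\ox$ is a solution. If $\ox\notin\operatorname{co}C$, strict separation gives a vector $d$ with $\la\ox-p,d\ra<0$ for all $p\in C$. A small step from $\ox$ in the direction $d$ decreases every active function and keeps the others below $r$, so $\ox$ is not a solution. \h

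\section{Generalized Fermat-Torricelli Problem for Euclidean Balls}

Because $M(x;\Omega_i)=D(x;\{a_i\})+r_i$, a farthest distance in \eqref{ft} can be replaced by the distance to a ball of radius zero without changing the solutions. We may therefore take $I=\emptyset$. For three balls the problem becomes
\begin{equation}\label{ft3}
\text{minimize }\ \mathcal{H}(x)=\sum_{j=1}^3D(x;\Theta_j),\quad x\in\R^n.
\end{equation}

\subsection{Existence and Uniqueness of Optimal Solutions}

Solutions exist by Section 2. The next statement is \cite[Theorem 4.1]{nha}, where it is given for $n=2$ and distinct centers. Neither restriction is needed here.

\begin{theorem}\label{main}
Let $\Theta_1\cap\Theta_2\cap\Theta_3=\emptyset$. Then \eqref{ft3} has at least two solutions if and only if, for some ordering $i,j,k$ of $1,2,3$, there is a point
\begin{equation}\label{cond}
u\in[b_i,b_j]\cap\operatorname{int}\Theta_k\quad\text{with}\quad u\notin\Theta_i\cup\Theta_j.
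\end{equation}
\end{theorem}
\noindent{\bf Proof.} Suppose that there are two solutions. Parametrize the segment between them as $x(t)=x_0+tv$ with $\|v\|=1$, and write, as in \eqref{pyth},
\[
d_j(t):=\|x(t)-b_j\|=\sqrt{(t-t_j)^2+h_j^2}.
\]
Each function $d_j-s_j$ has at most two zeros. So there is a nonempty open interval $T$ of parameters of the segment on which each of these functions is either always positive or always negative. Let $P$ be the set of indices of the positive ones. Then
\[
\mathcal{H}(x(t))=\sum_{j\in P}\big(d_j(t)-s_j\big)\quad\text{for } t\in T.
\]
The left side is constant. Differentiating once and then again, we obtain
\begin{equation}\label{der}
\sum_{j\in P}\frac{t-t_j}{d_j(t)}=0\qquad\text{and}\qquad\sum_{j\in P}\frac{h_j^2}{d_j(t)^3}=0.
\end{equation}
Fix $t\in T$. The second equation gives $h_j=0$, that is, $b_j=x(t_j)$, for all $j\in P$. Every term of the first sum is then $\pm1$, and the two signs must occur equally often. Now $P$ has at most three elements, and it is nonempty because the balls have no common point. Hence $P=\{i,j\}$ with $t_i<t<t_j$. The remaining index $k$ has $d_k(t)<s_k$, so $u:=x(t)$ satisfies \eqref{cond}.

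Conversely, let $u$ satisfy \eqref{cond}. For every $x\in\R^n$,
\begin{equation}\label{tri}
\mathcal{H}(x)\geq(\|x-b_i\|-s_i)+(\|x-b_j\|-s_j)\geq\|b_i-b_j\|-s_i-s_j,
\end{equation}
and both inequalities are equalities at each point satisfying \eqref{cond}. The segment $[b_i,b_j]$ is nondegenerate because $u\neq b_i$. All its points close to $u$ satisfy \eqref{cond}, so they are all solutions. \h

\subsection{Solution Constructions}

Under \eqref{cond}, the equality case of \eqref{tri} yields the entire solution set:
\[
S=[\,b_i+s_iv,\ b_j-s_jv\,]\cap\Theta_k,\qquad\text{where } v:=\frac{b_j-b_i}{\|b_j-b_i\|}.
\]
In words, one draws the shortest segment from $\Theta_i$ to $\Theta_j$ and keeps the part that lies in $\Theta_k$.

In the derivation of \eqref{cond}, the number three entered only when we counted $P$. Without that step we obtain a criterion for any number of balls. The last part of its proof adds up linear lower bounds, a standard way to describe Fermat-Torricelli loci; see \cite[Theorem 3.2]{msw} and \cite[Proposition 3.2]{jkmr}.

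\begin{theorem}\label{many}
Let $J$ be finite and nonempty, and let $w_j>0$ for $j\in J$. The function $\mathcal{H}_w:=\sum_{j\in J}w_jD(\cdot;\Theta_j)$ has at least two minimizers if and only if there are a point $u$, a unit vector $v$, and a partition $J=J_-\cup J_0\cup J_+$ into possibly empty parts such that:\\[1ex]
{\rm (1)} $u\in\operatorname{int}\Theta_j$ for $j\in J_0$.\\
{\rm (2)} $b_j=u+t_jv$ for $j\notin J_0$, where $t_j<-s_j$ on $J_-$ and $t_j>s_j$ on $J_+$.\\
{\rm (3)} $\sum_{j\in J_-}w_j=\sum_{j\in J_+}w_j$.\\[1ex]
In that case the set of minimizers is $\bigcap_{j\in J}\Theta_j$ if $J_0=J$, and otherwise it is
\[
\Big\{u+tv\ \Big|\ \max_{j\in J_-}(t_j+s_j)\leq t\leq\min_{j\in J_+}(t_j-s_j)\Big\}\cap\bigcap_{j\in J_0}\Theta_j.
\]
\end{theorem}
\noindent{\bf Proof.} Given two minimizers, choose $x(t)$, $T$, and $P$ as in the proof of Theorem \ref{main}, with the parameter shifted so that $0\in T$. Equations \eqref{der} hold with a factor $w_j$ in each term, so again $b_j=x(t_j)$ for $j\in P$. Put $u:=x(0)$ and $J_0:=J\setminus P$, and split $P$ into $J_-$ and $J_+$ by the sign of $t_j$. Then (1) and (2) hold by the definition of $P$, and the first equation at $t=0$ is (3).

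Conversely, assume (1)--(3). For $x\in\R^n$ and $t:=\la x-u,v\ra$, the Cauchy-Schwarz inequality gives
\[
D(x;\Theta_j)\geq\|x-b_j\|-s_j\geq
\begin{cases}
t-t_j-s_j, & j\in J_-,\\
t_j-t-s_j, & j\in J_+.
\end{cases}
\]
Equality holds throughout exactly when $x=u+tv$ and the last expression is nonnegative. For $j\in J_0$ we have $D(x;\Theta_j)\geq0$, with equality exactly on $\Theta_j$. Add these inequalities with the weights $w_j$. By (3), the variable $t$ cancels. Thus $\mathcal{H}_w$ is bounded below by a constant, with equality exactly on the set in the statement. By (1) and (2), this set contains $u+tv$ for all small $|t|$. \h

\begin{example}{\rm
In the plane, take $\Theta_1=\B((-5,0);1)$, $\Theta_2=\B((5,0);1)$, and $\Theta_3=\B((0,4);5)$, with unit weights. The origin satisfies \eqref{cond}, and the solution set is $[-3,3]\times\{0\}$. After adding $\Theta_4=\B((2,-3);5)$, Theorem \ref{many} applies with $J_0=\{3,4\}$, and the solution set becomes $[-2,3]\times\{0\}$.}
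\end{example}

\section{Concluding Remarks}

Both uniqueness criteria of \cite{nha} come from the fact that a line meets finitely many spheres in only finitely many points. For the Sylvester problem, one solution off the relevant spheres settles the question. For the Fermat-Torricelli problem, a short segment of such solutions gives the two equations \eqref{der}. The passage to this segment needs only that the boundaries of the given convex sets contain no segments, while \eqref{der} uses the Euclidean formula \eqref{pyth}. It would be interesting to know whether equally short criteria exist for strictly convex sets under other norms.

\end{document}
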